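# Nested $k$-PCA for (non-squared) Euclidean Distances: One Basis for Every $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a set $P$ of $n$ points in $\mathbb R^d$, PCA returns a single ordered basis whose first $k$ vectors, for every $k$, span a subspace that minimizes the sum of squared distances to $P$. The *$k$-subspace median* minimizes the sum of non-squared distances instead. The medians of different dimensions need not contain one another, so in general they do not define principal components.

We prove that every $P$ nevertheless has an orthonormal basis whose first $k$ vectors span a $2$-approximation to the $k$-subspace median, simultaneously for every $k$. The factor cannot be reduced to $5/3$. The proof is a deterministic polynomial-time algorithm that turns arbitrary subspaces, one of each dimension, into nested ones and at most doubles the cost of each. The same factor holds for the Huber loss. For $z$th powers of distances the factor is $2^{|z-2|}$. This exponent has the right order for every $z>0$, and the factor is tight as $z\to0$.

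We also show that such a basis cannot be found by reweighting the points and applying PCA. Even the best weights lose a factor of $\Theta(\sqrt d)$ in the worst case.

## 1 Introduction

Let $P=(p_i)_{i=1}^n$ be points in $\mathbb R^d$, and let $z>0$. A $k$-dimensional linear subspace ($k$-subspace) $S$ is fitted to $P$ by minimizing
$$\sum_{i=1}^n \operatorname{dist}^z(p_i,S). \tag{1}$$
For $z=2$, one singular value decomposition solves (1) for all $k$ together. A user may therefore store the coordinates of the data once, choose $k$ later, and lower it by deleting coordinates.

For $z=1$ the minimizer is the $k$-subspace median, which is less sensitive to outliers. Greenhut and Feldman [8] gave a deterministic polynomial-time $\sqrt d$-approximation for a given $k$. They compare their rounding step with the Eckart–Young–Mirsky theorem and point out a difference: each $k$ needs its own list of candidates. They suggest that this is because the $k$-subspace median need not lie in the $(k+1)$-subspace median. We study how much is lost by insisting on nested subspaces.

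**The difficulty.** Squared distances add over orthogonal directions, but distances do not. Discarding $m$ directions of a round cloud of points has a cost roughly proportional to $\sqrt m$. Discarding $m$ coordinate axes, each carrying one unit point, costs $m$. So the directions that are cheapest one at a time may be expensive together. Moreover, a subspace median can be approximated by a weighted PCA, but the weights are the inverse distances to that subspace, and they change with $k$.

This leads to the following question.

**Does every set of points have one ordered basis that approximates its $k$-subspace median for all $k$, up to a factor that is independent of $n$, $d$ and $k$?**

## 2 Related Work

**A single value of $k$.** Clarkson and Woodruff [2] proved that the problem is NP-hard for $z=1$. They also gave a randomized $(1+\varepsilon)$-approximation that takes time $O(nd)+(n+d)\operatorname{poly}(k/\varepsilon)+\exp(\operatorname{poly}(k/\varepsilon))$. The algorithm of [8] rounds a convex relaxation, which also appears in [12] under the name REAPER. Weighting by inverse distances is the standard step of iteratively reweighted least squares [4, 12].

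**Nested subspaces.** The lack of nestedness is raised as an open issue in the survey of Lerman and Maunu [11]. Mankovich et al. [15] and Szwagier and Pennec [17] enforce it by optimizing an aggregated objective over nested subspaces. Fries et al. [7] meet the same issue for worst-case objectives, and order a basis inside one optimal subspace. We are not aware of a published bound that compares nested subspaces with the subspace median of every dimension.

Nestedness is easier if the dimension may grow. Summing near-optimal subspaces of dimensions $1,2,4,\dots$ gives a $k$-subspace that competes with the best one of dimension $k/4$; see [10, Lemma 3]. We allow no extra dimensions.

**Incremental approximation.** The analogous question for $k$-median clustering was introduced by Mettu and Plaxton [16]. The standard tool is doubling: keep one solution from each geometric scale of cost, and merge those [1, 13]. This method loses a factor of $4$, which is optimal for online bidding [1] and for universal sequencing [6]. Together with Proposition 6.1 below, it gives the factor $4$ for our problem too. Our lower bounds are modelled on these bidding problems, with the complication that a subspace can buy a fraction of each bid.

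**Reweighted PCA.** Spherical PCA [14], Tyler's estimator [18] and Lewis weights [3] each produce one matrix $\sum_i w_ip_ip_i^T$. Its eigenvectors give nested subspaces at no additional effort. Section 9 bounds the quality of every method of this form.

## 3 Our Contribution

We answer the question of Section 1 positively. Let $\rho_z$ be the smallest factor that one ordered basis can always guarantee for the loss (1), simultaneously for all $k$. We prove the following.

1. **Upper bound** (Theorem 6.4). For every $z>0$ we have $\rho_z\le 2^{|z-2|}$. In particular $\rho_1\le2$, and for $z=2$ we recover the exactness of PCA. The theorem covers all losses whose growth lies between two powers, and extends to affine subspaces.

2. **Algorithm** (Theorem 7.1 and Corollary 7.3). The outputs of any solver for the $k$-subspace median can be made nested in $O(nd^3)$ deterministic time, at a loss of a factor of $2$ for each $k$.

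3. **Lower bounds** (Theorem 8.3). We have $\rho_1>5/3$, and $\log\rho_z=\Theta(|z-2|)$ uniformly over $z>0$. Thus $z=2$ is the only power for which nestedness is free. Also $\rho_z\to4$ as $z\to0$, so the base $2$ in $2^{|z-2|}$ cannot be lowered.

4. **Reweighting is not enough** (Theorem 9.1). For $z=1$, the best factor that PCA of a reweighted input can guarantee for all $k$ is $\Theta(\sqrt d)$.

We do not determine the exact value of $\rho_1\in(5/3,2]$. We also do not claim a polynomial-time $2$-approximation, since our factor multiplies that of the given solver.

**Novelty.** Doubling chooses which solutions to merge by looking only at their costs, and it pays for each chosen solution in full. We attach a spectrum to each solution. By eigenvalue interlacing, a partial use of a solution is charged only for an interval of its spectrum. We switch between solutions where the partial sums of this spectrum most exceed a multiple of the (squared) costs that we compete with. This one choice bounds the cost in every intermediate dimension and also maintains the induction.

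## 4 Notation and Definitions

Let $[n]:=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. The orthogonal projection onto a subspace $T$ is $\Pi_T$, so that $\operatorname{dist}(p,T^\perp)=\|\Pi_Tp\|$. The *compression* of a symmetric matrix $M$ to $T$ is $\Pi_TM\Pi_T$, regarded as an operator on $T$.

**Definition 4.1 (loss).** Let $0<a\le2\le b<\infty$. A function $\ell:[0,\infty)\to[0,\infty)$ is an *$(a,b)$-loss* if it vanishes exactly at $0$, and on $(0,\infty)$ the function $\ell(r)/r^a$ is non-decreasing and $\ell(r)/r^b$ is non-increasing.

The power $r^z$ is a $(\min\{z,2\},\max\{z,2\})$-loss. The Huber loss, which is $r^2/2$ for $r\le1$ and $r-1/2$ otherwise, is a $(1,2)$-loss. Similar growth conditions are used in [2].

For a fixed loss, the *cost* of a subspace $S$ is
$$\operatorname{cost}(S):=\sum_{i=1}^n\ell(\operatorname{dist}(p_i,S)).$$
We write $\operatorname{opt}(P,k)$ for the minimum cost of a $k$-subspace. For $\ell(r)=r$ we write $\operatorname{ksm}(P,k)$, as in [8].

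**Definition 4.2 ($\rho$-basis).** An ordered orthonormal basis $(v_1,\dots,v_d)$ of $\mathbb R^d$ is a *$\rho$-basis* of $P$ if
$$\operatorname{cost}(\operatorname{span}(v_1,\dots,v_k))\le\rho\cdot\operatorname{opt}(P,k)\qquad\text{for every }k\in[d-1].$$
We let $\rho_z$ be the infimum of those $\rho\ge1$ for which every finite set, in every dimension, has a $\rho$-basis for the loss $r^z$.

By compactness of the orthogonal group, every finite set has a $\rho_z$-basis.

It is convenient to list a basis backwards, in the order in which its vectors are discarded. We write
$$u_j:=v_{d+1-j},\qquad T_m:=\operatorname{span}(u_1,\dots,u_m),\qquad T_0:=\{0\}. \tag{2}$$
Then $\operatorname{span}(v_1,\dots,v_k)=T_{d-k}^\perp$.

## 5 Main Algorithm

The input is a set $P$, an $(a,b)$-loss $\ell$, and a *candidate* $k$-subspace $C_k$ for every $k\in[d-1]$. The candidates are arbitrary. Put $C_0:=\{0\}$, $F(0):=0$, and
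$$\lambda:=2^{b/a-1},\qquad R_m:=C_{d-m}^\perp,\qquad F(m):=\operatorname{cost}(C_{d-m})^{2/a}\quad\text{for } m\in[d].$$
Note that $\dim R_m=m$. For a given $m\in[d]$, let $r_i:=\Pi_{R_m}p_i$ be the residual of $p_i$, and define
$$M_m:=\frac{F(m)}{\operatorname{cost}(C_{d-m})}\sum_{i:\,r_i\ne0}\ell(\|r_i\|)\,\frac{r_ir_i^T}{\|r_i\|^2}. \tag{3}$$
If all the residuals vanish, let $M_m:=0$. For $0\le x\le m$, let $G_m(x)$ be the sum of the $x$ smallest eigenvalues of the compression of $M_m$ to $R_m$. Then
$$G_m(0)=0,\qquad G_m(m)=\operatorname{trace}(M_m)=F(m). \tag{4}$$

> **Algorithm 1:** $\mathrm{Nest}(m)$; see Theorem 6.4.
>
> **Input:** An integer $m\in\{0,\dots,d\}$. The points, loss and candidates are fixed.
>
> **Output:** Orthonormal vectors $u_1,\dots,u_m$.
>
> 1. If $m=0$, return the empty list.
> 2. Let $j$ maximize $G_m(x)-\lambda F(x)$ over $x\in\{0,\dots,m-1\}$.
> 3. Set $(u_1,\dots,u_j)\gets\mathrm{Nest}(j)$.
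> 4. Set $W\gets R_m\cap\operatorname{span}(u_1,\dots,u_j)^\perp$.
> 5. Let $u_{j+1},\dots,u_m$ be orthonormal eigenvectors for the $m-j$ smallest eigenvalues of the compression of $M_m$ to $W$, in non-decreasing order of eigenvalue.
> 6. Return $(u_1,\dots,u_m)$.

Line 5 is well defined because $\dim W\ge m-j$. The final basis is the output of $\mathrm{Nest}(d)$ in reverse order.

### 5.1 Algorithm overview

Consider the sum of distances, where $a=1$, $b=2$ and $\lambda=2$. Here $F(x)$ is the squared cost of the candidate that discards $x$ directions. The value $G_m(x)$ bounds the squared cost of discarding the $x$ cheapest directions of $R_m$.

Suppose that $G_m(x)\le2F(x)$ for every $x$. Then the eigenvectors of $M_m$ already serve all the dimensions up to $m$, and $j=0$ is a maximizer in Line 2. Otherwise, Line 2 finds the dimension $j$ where this inequality fails by the largest amount, and Line 3 handles the first $j$ directions recursively.

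The remaining directions are taken from $R_m$. They must be orthogonal to the first $j$, and at worst this deprives us of the $j$ smallest eigenvalues of $M_m$. By the choice of $j$, the sum of these unused eigenvalues is at least $2F(j)$. This is exactly the bound that we maintain on the squared cost of the recursive part.

## 6 Proof of correctness

Let $\alpha:=a/b\in(0,1]$. For a subspace $T$ of discarded directions, define
$$\Psi(T):=\operatorname{cost}(T^\perp)^{2/b}.$$
For the sum of distances, $\Psi(T)=\sum_i\|\Pi_Tp_i\|$ and $\alpha=1/2$.

**Proposition 6.1.** *If $T$ and $V$ are orthogonal subspaces, then $\Psi(T\oplus V)\le\Psi(T)+\Psi(V)$.*

*Proof.* Let $\varphi(t):=\ell(\sqrt t)^{2/b}$. By Definition 4.1, $\varphi(t)/t$ is non-increasing, and hence $\varphi(t+t')\le\varphi(t)+\varphi(t')$. The value $\Psi(T)$ is the $(b/2)$-norm of the vector $(\varphi(\|\Pi_Tp_i\|^2))_{i=1}^n$, and $b/2\ge1$. The claim follows from $\|\Pi_{T\oplus V}p_i\|^2=\|\Pi_Tp_i\|^2+\|\Pi_Vp_i\|^2$ and the triangle inequality. ∎

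Inside $R_m$, the cost is controlled by a single quadratic form.

**Proposition 6.2.** *For every $m\in[d]$ and every subspace $V\subseteq R_m$,*
$$\Psi(V)\le\operatorname{trace}(\Pi_VM_m)^\alpha.$$

*Proof.* Let $c:=\operatorname{cost}(C_{d-m})=\sum_i\ell(\|r_i\|)$. Since $V\subseteq R_m$, we have $\Pi_Vp_i=\Pi_Vr_i$. The claim is thus trivial if $c=0$. Otherwise, summing over the non-zero residuals,
$$
\operatorname{cost}(V^\perp)
\le c\sum_i\frac{\ell(\|r_i\|)}{c}\left(\frac{\|\Pi_Vr_i\|^2}{\|r_i\|^2}\right)^{a/2}
\le c\left(\frac{\operatorname{trace}(\Pi_VM_m)}{F(m)}\right)^{a/2}
=\operatorname{trace}(\Pi_VM_m)^{a/2}.
$$
The first inequality holds since $\|\Pi_Vr_i\|\le\|r_i\|$ and $\ell(r)/r^a$ is non-decreasing. The second is by Jensen's inequality and (3), as $a/2\le1$. The equality is by the definition of $F(m)$. Raising to the power $2/b$ proves the claim. ∎

The next lemma bounds the cost of Lines 4–5, whatever vectors Line 3 returns.

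**Lemma 6.3 (extension).** *Consider a call to $\mathrm{Nest}(m)$ with $m\ge1$. Let $j$ be chosen in Line 2, and let $T_x$ be the span of the first $x$ output vectors. For every $x\in\{j+1,\dots,m\}$,*
$$\Psi(T_x)\le\Psi(T_j)+\big(G_m(x)-G_m(j)\big)^\alpha.$$

*Proof.* Let $\sigma_1\le\dots\le\sigma_m$ and $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the compressions of $M_m$ to $R_m$ and to $W$, respectively. The codimension of $W$ in $R_m$ is at most $j$. Cauchy's interlacing theorem [9] therefore gives $\mu_t\le\sigma_{t+j}$ for every $t\in[m-j]$. Hence $V:=\operatorname{span}(u_{j+1},\dots,u_x)\subseteq R_m$ satisfies
$$\operatorname{trace}(\Pi_VM_m)=\sum_{t=1}^{x-j}\mu_t\le\sum_{t=j+1}^{x}\sigma_t=G_m(x)-G_m(j).$$
Since $T_x=T_j\oplus V$, the lemma follows from Propositions 6.1 and 6.2. ∎

**Theorem 6.4 (correctness of Algorithm 1).** *Let $\ell$ be an $(a,b)$-loss, and let $(v_1,\dots,v_d)$ be the output of $\mathrm{Nest}(d)$ in reverse order. Then, for every $k\in[d-1]$,*
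$$\operatorname{cost}(\operatorname{span}(v_1,\dots,v_k))\le2^{b-a}\operatorname{cost}(C_k).$$
*Consequently, every finite set has a $2^{b-a}$-basis, and $\rho_z\le2^{|z-2|}$ for every $z>0$.*

*Proof.* We show by strong induction on $m$ that the output of $\mathrm{Nest}(m)$ satisfies
$$\Psi(T_m)\le(\lambda F(m))^\alpha, \tag{5}$$
$$\Psi(T_x)\le(\lambda^2F(x))^\alpha\qquad\text{for every }x\le m. \tag{6}$$
Both are trivial for $m=0$. Let $m\ge1$, let $j$ be chosen in Line 2, and put $\Gamma:=G_m(j)-\lambda F(j)$. By the choice of $j$,
$$\Gamma\ge G_m(x)-\lambda F(x)\qquad\text{for every }x\in\{0,\dots,m-1\}. \tag{7}$$
Substituting $x=0$ shows that $\Gamma\ge0$. For $j<x\le m$ we have
$$
\begin{aligned}
\Psi(T_x)&\le(\lambda F(j))^\alpha+\big(G_m(x)-G_m(j)\big)^\alpha\\
&\le2^{1-\alpha}\big(\lambda F(j)+G_m(x)-G_m(j)\big)^\alpha\\
&=\big(\lambda\,(G_m(x)-\Gamma)\big)^\alpha.
\end{aligned}\tag{8}
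$$
The first line is by Lemma 6.3 and by (5) for $\mathrm{Nest}(j)$. The second is by the concavity of $t\mapsto t^\alpha$. The third holds since $\lambda^\alpha=2^{1-\alpha}$.

For $x=m$, combining (8) with (4) and $\Gamma\ge0$ proves (5). Since $\lambda\ge1$, it also proves (6) for $x=m$. For $j<x<m$, inequality (7) gives $G_m(x)-\Gamma\le\lambda F(x)$, so (8) proves (6). For $x\le j$, (6) holds by the induction hypothesis.

Finally, take $m=d$ and $x=d-k$ in (6), and raise it to the power $b/2$:
$$\operatorname{cost}(T_{d-k}^\perp)\le\lambda^aF(d-k)^{a/2}=2^{b-a}\operatorname{cost}(C_k).$$
The last sentence of the theorem follows by choosing optimal candidates. ∎

**Affine subspaces.** The theorem also holds for affine candidates $c_k+C_k$ with $0\le k\le d-1$, where $k=0$ is a single point. Define $F$ by the costs of these candidates, and use $r_i:=\Pi_{R_m}(p_i-c_{d-m})$ in (3). Give every vector $u_t$ that is created in Line 5 of $\mathrm{Nest}(m)$ the offset $\beta_t:=\langle u_t,c_{d-m}\rangle$. The output consists of the nested affine subspaces
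$$A_x:=\{p\in\mathbb R^d:\langle u_t,p\rangle=\beta_t\text{ for every }t\le x\}.$$
In the notation of Lemma 6.3, $\operatorname{dist}^2(p_i,A_x)=\operatorname{dist}^2(p_i,A_j)+\|\Pi_Vr_i\|^2$. The proofs above thus apply with $\operatorname{cost}(A_x)^{2/b}$ in place of $\Psi(T_x)$, and with $\Psi(V)$ evaluated on the residuals.

## 7 Running time

We assume that $n\ge d$ and count arithmetic operations on real numbers. Evaluating $\ell$ or a power takes constant time. As in [8], a spectral decomposition is treated as exact, and we charge $O(d^3)$ time for it.

**Theorem 7.1 (running time).** *Given bases of the candidates, the output of $\mathrm{Nest}(d)$ can be computed deterministically in $O(nd^3)$ time.*

*Proof.* Each of the $d$ values $F(m)$ takes $O(nd^2)$ time. Every call makes at most one recursive call, with a smaller argument, so there are at most $d+1$ calls. Each call forms $M_m$ in $O(nd^2)$ time, intersects two subspaces, and computes two spectral decompositions. ∎

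In the rest of this section $\ell(r)=r$. To obtain candidates in polynomial time, we use the relaxation of [8, 12]:
$$\min\sum_{i=1}^ny_i\quad\text{s.t.}\quad0\preceq X\preceq I,\quad\operatorname{trace}(X)=d-k,\quad\|Xp_i\|\le y_i\ \text{ for every } i\in[n]. \tag{9}$$
Its value is at most $\operatorname{ksm}(P,k)$. For $P\subseteq[-\Delta,\Delta]^d$, the central path method finds a feasible pair with all $y_i>0$, within an additive $\varepsilon$ of this value, in time polynomial in $n$, $d$ and $\log(\Delta/\varepsilon)$ [8, Section 7]. We round this pair by one reweighted least squares step.

**Lemma 7.2.** *Let $(X,y)$ be feasible for (9) with all $y_i>0$. Let $S$ be spanned by $k$ leading eigenvectors of $M:=\sum_ip_ip_i^T/y_i$. Then $\operatorname{cost}(S)\le\sqrt{k+1}\sum_iy_i$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\operatorname{cost}(S)^2\le\Big(\sum_iy_i\Big)\operatorname{trace}(\Pi_{S^\perp}M). \tag{10}$$
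Obtain $Z$ from $X$ by replacing each eigenvalue $\sigma$ with $\min\{1,(k+1)\sigma^2\}$. We claim that $\operatorname{trace}(Z)\ge d-k$.

Let $\nu$ be the number of eigenvalues with $(k+1)\sigma^2<1$. The claim is clear if $\nu\le k$. Otherwise these $\nu$ eigenvalues sum to at least $\nu-k$, so they contribute at least $(k+1)(\nu-k)^2/\nu\ge\nu-k$ to $\operatorname{trace}(Z)$. The other eigenvalues contribute $d-\nu$, which proves the claim.

The value $\operatorname{trace}(\Pi_{S^\perp}M)$ is the sum of the $d-k$ smallest eigenvalues of $M\succeq0$. Since $0\preceq Z\preceq I$ and $\operatorname{trace}(Z)\ge d-k$,
$$\operatorname{trace}(\Pi_{S^\perp}M)\le\operatorname{trace}(ZM)\le(k+1)\sum_i\frac{\|Xp_i\|^2}{y_i}\le(k+1)\sum_iy_i.$$
Substituting this in (10) proves the lemma. ∎

**Corollary 7.3 (nested subspace medians).** *Let $P\subseteq[-\Delta,\Delta]^d$ with $\Delta\ge1$, and let $\varepsilon\in(0,1)$. Nested subspaces $S_1\subset\dots\subset S_{d-1}$ with $\dim S_k=k$ can be computed with either of the following guarantees.*

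*(i) Deterministically, in time polynomial in $n$, $d$ and $\log(\Delta/\varepsilon)$: for every $k\in[d-1]$,*
$$\operatorname{cost}(S_k)\le2\sqrt{k+1}\,\big(\operatorname{ksm}(P,k)+\varepsilon\big).$$

*(ii) For a given $K\in[d-1]$, with probability at least $2/3$, in time $\operatorname{poly}(n,d,1/\varepsilon)+\exp(\operatorname{poly}(K/\varepsilon))$: for every $k\in[K]$,*
$$\operatorname{cost}(S_k)\le(2+\varepsilon)\operatorname{ksm}(P,k).$$

*Proof.* Apply Theorems 6.4 and 7.1. For (i), take the candidates from Lemma 7.2. For (ii) and $k\le K$, take the best of $O(\log(2K))$ runs of the algorithm of [2] with error $\varepsilon/2$. The candidates for $k>K$ are arbitrary. ∎

## 8 Lower bounds

In this section $\ell(r)=r^z$. Until Theorem 8.3, fix $z\in(0,2)$, let $q:=2/z$, and fix $s\in(1,q)$.

The hard instance consists of round clouds in mutually orthogonal blocks. Discarding a whole block of price $Y$ removes a number of dimensions proportional to $Y^s$, so large blocks are the more economical ones. However, paying a fraction $f$ of the price removes only a fraction $f^q$ of the block. An ordered basis must keep moving to larger blocks, and it falls behind whenever it does so.

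To formalize this, define a *schedule* to consist of prices $0<Y_1<\dots<Y_N$ and continuous non-decreasing functions $y_j:[0,1]\to[0,Y_j]$ such that $\sum_jy_j(t)=t$. Its *gain* is
$$g(t):=\sum_{j=1}^NY_j^{s-q}\,y_j(t)^q.$$
Below, $o(1)$ refers to $N\to\infty$.

**Lemma 8.1 (from bases to schedules).** *There is a schedule for every $N\ge2$ such that $g(t)\ge(t/\rho_z)^s-o(1)$, uniformly over $t\in[0,1]$.*

*Proof.* Let $Y_j:=j/N$ and $h_j:=\lceil QY_j^s\rceil$. Here $Q\ge N^2$ is so large that $(2/h_j)^{z/4}\le N^{-2}$ for every $j\in[N]$. Write $\mathbb R^d=H_1\oplus\dots\oplus H_N$, where $H_j$ is a coordinate block of dimension $h_j$. For every $j$, put in $P$ the $2^{h_j}$ sign vectors of $H_j$, scaled by a common factor so that the $z$th powers of their norms sum to $Y_j$. The subspace $H_j^\perp$ shows that
$$\operatorname{opt}(P,d-h_j)\le Y_j. \tag{11}$$

Let $T$ be any subspace, and let $\sigma$ be a uniformly random sign vector of $H_j$. The variable $\sigma^T\Pi_T\sigma/h_j$ has mean $\tau_j:=\operatorname{trace}(\Pi_T\Pi_{H_j})/h_j$. Its variance is at most $2\|\Pi_{H_j}\Pi_T\Pi_{H_j}\|_F^2/h_j^2\le2/h_j$. The points of $H_j$ contribute $Y_j\,\mathbb E[(\sigma^T\Pi_T\sigma/h_j)^{z/2}]$ to $\operatorname{cost}(T^\perp)$. By $|x^{z/2}-x'^{\,z/2}|\le|x-x'|^{z/2}$ and Jensen's inequality, this is within $(2/h_j)^{z/4}$ of $Y_j\tau_j^{1/q}$. Hence
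$$\Big|\operatorname{cost}(T^\perp)-\sum_jY_j\tau_j^{1/q}\Big|\le\frac1N. \tag{12}$$

Now take a $\rho_z$-basis of $P$. Let $\tau_j(m)$ be the value of $\tau_j$ for the subspace $T_m$ of (2), extended linearly between consecutive integers. Each $\tau_j$ is non-decreasing from $0$ to $1$, and $\sum_jh_j\tau_j(m)=m$.

Put $y_j:=Y_j\tau_j^{1/q}$. The sum $t:=\sum_jy_j$ is continuous and strictly increasing in $m$, from $0$ to $\sum_jY_j\ge1$. Using $t\in[0,1]$ as the parameter gives a schedule, whose gain is
$$g=\sum_jY_j^s\tau_j\ge\sum_j\frac{(h_j-1)\tau_j}{Q}\ge\frac mQ-\frac1N.$$

By (11) and (12), the value of $t$ at $m=h_j$ is at most $\rho_zY_j+1/N$. So $t\ge\rho_zY_j+1/N$ implies $m\ge h_j$, and thus $g(t)\ge Y_j^s-1/N$. Given $t$, the largest such $j$ satisfies $Y_j\ge t/\rho_z-2/N$. If there is no such $j$, then $t/\rho_z<2/N$. The lemma follows in both cases. ∎

Define the decreasing function
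$$\phi(\xi):=\frac1{(1+\xi)^s-\xi^s}\quad\text{for }\xi\ge0,\qquad\phi(\infty):=0.$$
In the next lemma, $\xi$ measures how little the schedules spend on smaller blocks, compared with the current one. If $\xi$ is large, the payments are scattered and the gain is small. If $\xi$ is small, there is a big jump between blocks, and the gain is small during this jump.

**Lemma 8.2.** *There is $\xi\in[0,\infty)$ such that, for every $\theta\ge0$ with $\theta\xi\le1$,*
$$\Big(\frac{1+\theta}{\rho_z}\Big)^s\le\phi(\xi)+\theta^q\xi^{q-s}. \tag{13}$$

*Proof.* Take the schedules of Lemma 8.1, and let $L_i(t):=\sum_{j<i}y_j(t)$ for $i\in[N+1]$. For $u>0$, let $\xi_N(u)$ be the infimum of $L_i(t)/y_i(t)$ over all $i$ and $t$ with $y_i(t)\ge u$, where $\inf\emptyset=\infty$. Define
$$\xi:=\inf_{u>0}\ \liminf_{N\to\infty}\ \xi_N(u)\in[0,\infty].$$

*Step 1: bounding the gain.* Fix $u>0$ and $\xi'\in[0,\xi)$, or $\xi'=0$ if $\xi=0$. For large $N$, every $j$ and $t$ with $y_j(t)\ge u$ satisfy $L_j\ge\xi'y_j$. Since $L_{j+1}=L_j+y_j$, it follows that
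$$y_j^s=\phi(L_j/y_j)\,(L_{j+1}^s-L_j^s)\le\phi(\xi')\,(L_{j+1}^s-L_j^s).$$
The indices with $y_j<u$ contribute at most $u^{s-1}$ to $\sum_jy_j^s$. Telescoping gives $\sum_{j<i}y_j^s\le\phi(\xi')L_i^s+u^{s-1}$. As $u$ and $\xi'$ were arbitrary, this sum is at most $\phi(\xi)L_i^s+o(1)$, uniformly in $i$ and $t$.

Each term of $g$ is at most $y_j^s$, since $y_j\le Y_j$ and $q>s$. Taking $i=N+1$ and $t=1$ thus gives $\rho_z^{-s}\le\phi(\xi)$. This proves (13) for $\theta=0$. It also shows that $\xi<\infty$, since $\rho_z$ is finite by Theorem 6.4.

For $i\in[N]$, the terms of $g$ with $j\ge i$ sum to at most $Y_i^{s-q}(t-L_i)^q$. Hence, uniformly in $i$ and $t$,
$$(t/\rho_z)^s\le\phi(\xi)L_i(t)^s+Y_i^{s-q}\big(t-L_i(t)\big)^q+o(1). \tag{14}$$

*Step 2: choosing $i$ and $t$.* By continuity, it suffices to prove (13) for $\theta>0$ with $\theta\xi<1$. Choose $\bar\xi>\xi$ with $\theta\bar\xi\le1$. By the definition of $\xi$, there is $u>0$ such that, for infinitely many $N$, some $i$ and $t_1$ satisfy
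$$y_i(t_1)\ge u\quad\text{and}\quad L_i(t_1)\le\bar\xi\,y_i(t_1).$$
These inequalities imply that
$$Y_i\ge u,\qquad t_1\ge u,\qquad t_1\ge(1+\theta)L_i(t_1),\qquad L_i(t)\le\bar\xi\,Y_i\ \text{ for every }t\le t_1.$$

Fix $\delta\in(0,u)$. If $\delta\ge(1+\theta)L_i(\delta)$, then substituting $t=\delta$ in (14) gives
$$\Big(\frac{1+\theta}{\rho_z}\Big)^s\le\phi(\xi)+(1+\theta)^s(\delta/u)^{q-s}+o(1).$$
Otherwise, by the intermediate value theorem, some $t\in[\delta,t_1]$ satisfies $t=(1+\theta)L_i(t)$. Dividing (14) by $L_i(t)^s\ge(\delta/(1+\theta))^s$ gives
$$\Big(\frac{1+\theta}{\rho_z}\Big)^s\le\phi(\xi)+\theta^q\bar\xi^{\,q-s}+o(1).$$
Letting $N\to\infty$, then $\delta\to0$, and then $\bar\xi\to\xi$ proves (13). ∎

**Theorem 8.3 (lower bounds).**

*(i) $\rho_1>5/3$.*

*(ii) For every $z\in(0,2)$, we have $\rho_z\ge2^{(2-z)/2}$ and $\rho_z\ge4\cdot20^{-\sqrt{z/2}}$.*

*(iii) There is an absolute constant $c>0$ such that $\rho_z\ge2^{c(z-2)}$ for every $z>2$.*

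*Proof.* (i) Here $q=2$, and we take $s=3/2$. Suppose that $\rho_1\le5/3$. For every $v>0$ we have $\sqrt\xi\le(\xi+v^2)/(2v)$, so (13) implies
$$\Big(\frac{3(1+\theta)}5\Big)^{3/2}\le\phi(\xi)+\theta^2\,\frac{\xi+v^2}{2v}\qquad\text{whenever }\theta\xi\le1. \tag{15}$$
The function $\phi$ is convex, since $1/\phi$ is positive and concave. On a bounded interval of $\xi$, the right side of (15) is therefore largest at an endpoint. The values
$$\phi(0)=1,\qquad\phi(1/4)<0.7859,\qquad\phi(1/2)<0.6741,\qquad\phi(2)<0.4224$$
give the following table, whose last row uses the monotonicity of $\phi$.

| Range of $\xi$ | $\theta$ | $v$ | Right side of (15) | Left side of (15) |
|---|---|---|---|---|
| $[0,1/4]$ | $1$ | $1/2$ | $<1.2860$ | $>1.3145$ |
| $[1/4,1/2]$ | $3/4$ | $5/8$ | $<1.0750$ | $>1.0759$ |
| $[1/2,2]$ | $1/2$ | $3/4$ | $<0.8520$ | $>0.8538$ |
| $[2,\infty)$ | $0$ | $1$ | $<0.4224$ | $>0.4647$ |

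Every row satisfies $\theta\xi\le1$ and contradicts (15).

(ii) If $\xi\le1$, substituting $\theta=1$ in (13) gives $\rho_z^{-s}\le2^{1-s}$. If $\xi>1$, substituting $\theta=0$ gives $\rho_z^{-s}\le1/(2^s-1)\le2^{1-s}$. Hence $\rho_z\ge2^{1-1/s}$, and letting $s\to q$ proves the first bound.

For the second bound, take $s:=\sqrt q$ and $\kappa:=4^{-1/s}$. We have $\xi>0$, since otherwise (13) fails for large $\theta$. Substitute $\theta=\kappa/\xi$ in (13), multiply by $\xi^s/(1+\xi)^s$, and use $\xi+\kappa\ge\kappa(1+\xi)$. Since $\phi(\xi)\le(1+\xi)^{1-s}$, we obtain
$$\Big(\frac{\kappa}{\rho_z}\Big)^s\le\frac{\phi(\xi)\,\xi^s}{(1+\xi)^s}+\kappa^q\le\Big(\frac{\xi}{(1+\xi)^2}\Big)^{s-1}+4^{-s}\le5\cdot4^{-s}.$$
As $\kappa^s=1/4$, this gives $\rho_z\ge4\cdot20^{-1/s}$.

(iii) Let $P$ be the standard basis of $\mathbb R^3$. An ordered basis determines a line $\operatorname{span}(v)$ inside a plane $u^\perp$, where $u$ and $v$ are orthogonal unit vectors. The costs of the plane and the line are $\sum_i|u_i|^z$ and $\sum_i(1-v_i^2)^{z/2}$. By convexity, each is minimized when all the squared coordinates equal $1/3$.

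The two approximation ratios are thus $\frac13\sum_if_i^{z/2}$, with $f_i=3u_i^2$ and with $f_i=\frac32(1-v_i^2)$, respectively. In both cases $\sum_if_i=3$, so Jensen's inequality gives
$$\frac13\sum_if_i^{z/2}\ge\exp\big((z/2-1)H(f)\big),\qquad\text{where } H(f):=\frac13\sum_if_i\ln f_i.$$
The function $H$ is continuous and non-negative, and vanishes only at $f=(1,1,1)$. It cannot vanish for both $u$ and $v$, because no two vectors of $\{-1,1\}^3$ are orthogonal. By compactness, the larger of the two values of $H$ is at least a positive constant that does not depend on $z$. ∎

## 9 Comparison with reweighted PCA

In this section $\ell(r)=r$. For a single $k$, reweighting loses nothing. Indeed, let $S^*$ be a $k$-subspace median, and put $y_i:=\operatorname{dist}(p_i,S^*)+\delta$ for some $\delta>0$. By (10), the $k$-PCA with weights $1/y_i$ has cost at most $\operatorname{ksm}(P,k)+n\delta$.

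One may therefore hope to replace Algorithm 1, which changes the weights in every call, by a single weighted PCA. The next theorem rules this out.

**Theorem 9.1 (one set of weights).**

*(i) If $P$ consists of non-zero points that span $\mathbb R^d$, then there are positive weights $w_i$ such that an ordered eigenbasis of $\sum_iw_ip_ip_i^T$ is a $\sqrt d$-basis of $P$.*

*(ii) Let $h$ be a power of two and $d=3h$. There is a set $P$ of $4h$ non-zero points that span $\mathbb R^d$ with the following property. For every non-zero $w\in[0,\infty)^{4h}$, no orthonormal eigenbasis of $\sum_iw_ip_ip_i^T$, in any order, is a $(\sqrt d/18)$-basis of $P$.*

*Proof.* (i) This is a standard change of weights. Let $S_k^*$ be a $k$-subspace median, and put
$$y_i:=\sum_{k=0}^{d-1}\frac{\operatorname{dist}(p_i,S_k^*)}{\operatorname{ksm}(P,k)}>0,\qquad w_i:=\frac1{y_i}.$$
Then $\sum_iy_i=d$. The span $S$ of the $k$ leading eigenvectors minimizes the weighted sum of squared distances. Hence, by (10),
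$$\operatorname{cost}(S)^2\le d\sum_i\frac{\operatorname{dist}^2(p_i,S_k^*)}{y_i}\le d\cdot\operatorname{ksm}(P,k)^2.$$

(ii) We use the incoherence of the standard and Hadamard bases, as in the uncertainty principles of [5]. Let $L:=2h$. Let $g_1,\dots,g_L\in\mathbb R^h$ be the standard basis followed by the columns of a normalized Hadamard matrix. Two vectors from different bases have inner product $\pm h^{-1/2}$.

Let $B\in\mathbb R^{2L\times d}$ have the row $(\nu e_t,g_t)\in\mathbb R^L\times\mathbb R^h$ for every $(t,\nu)\in[L]\times\{1,2\}$. If $r=B(x,y)$, then
$$r_{t,\nu}=\nu x_t+\langle g_t,y\rangle,\qquad x_t=r_{t,2}-r_{t,1},\qquad\langle g_t,y\rangle=2r_{t,1}-r_{t,2}. \tag{16}$$
In particular, $B$ is injective. For $\varepsilon\in(0,1/2)$, let $\eta_t:=\varepsilon^{L+1-t}$ and $D:=\operatorname{diag}(\eta_1,\dots,\eta_L,1,\dots,1)$. Let $P_\varepsilon$ be the set of rows of $A:=BD$.

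Put $\rho:=\sqrt h/10>\sqrt d/18$. Assume for contradiction that, along a sequence $\varepsilon\to0$, there are weights $w$ such that some eigenbasis of $A^T\operatorname{diag}(w)A$ is a $\rho$-basis of $P_\varepsilon$. Scale $w$ so that its largest entry is $1$, and list the basis backwards as in (2).

*Step 1: passing to the limit.* For $j\in[L]$, comparing with the subspace $\operatorname{span}(e_1,\dots,e_j)^\perp$ gives
$$\|Au_j\|_1\le\operatorname{cost}(T_j^\perp)\le3\rho\sum_{t\le j}\eta_t\le\frac{3\rho\,\eta_j}{1-\varepsilon}. \tag{17}$$
So $f_j:=Du_j/\eta_j$ satisfies $\|Bf_j\|_1\le3\rho/(1-\varepsilon)$. Since $B$ is injective, $f_j$ stays bounded. Pass to a subsequence along which $w$ and all the vectors $u_j$ and $f_j$ converge.

For $t>j$, the $t$th coordinate of $u_j$ is $(f_j)_t\,\eta_j/D_{tt}$, which tends to $0$. The limits of $u_1,\dots,u_L$ are orthonormal, so by induction on $j$ they are $\pm e_1,\dots,\pm e_L$. After changing signs, $(f_j)_j=(u_j)_j\to1$.

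Let $\gamma_j$ be the eigenvalue of $u_j$. By (17), $0\le\gamma_j\le\|Au_j\|_1^2=O(\eta_j^2)$. The eigenvector equation reads
$$\eta_j\,DB^T\operatorname{diag}(w)Bf_j=\gamma_ju_j.$$
Divide it by $\eta_j$ and keep its last $h$ coordinates. In the limit we obtain
$$\sum_{t,\nu}w_{t,\nu}\,(Bf_j)_{t,\nu}\;g_t=0\qquad\text{for every }j\in[L]. \tag{18}$$

*Step 2: the heaviest pair of points.* From now on $w$ and $f_j$ denote the limits. Choose $j\in[L]$ such that $\max\{w_{j,1},w_{j,2}\}=1$. Write
$$f_j=(x,y),\qquad r:=Bf_j,\qquad c_t:=w_{t,1}r_{t,1}+w_{t,2}r_{t,2}.$$
Then $x_j=1$ and $h^{-1/2}\|r\|_1\le3\rho h^{-1/2}=0.3$.

Let $J\subseteq[L]$ index the one of the two bases that does not contain the index $j$. Expanding $g_j$ in this basis and using (16),
$$|\langle g_j,y\rangle|\le h^{-1/2}\sum_{t\in J}|\langle g_t,y\rangle|\le2h^{-1/2}\|r\|_1\le0.6.$$
By (16) again, both $r_{j,1}$ and $r_{j,2}$ are at least $0.4$. Hence $c_j\ge0.4$.

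On the other hand, (18) says that $\sum_tc_tg_t=0$. Taking the inner product with $g_j$ gives
$$c_j\le h^{-1/2}\sum_{t\in J}|c_t|\le h^{-1/2}\|r\|_1\le0.3.$$
This is a contradiction. Therefore $P_\varepsilon$ has the required property for every sufficiently small $\varepsilon$. ∎

By Theorem 6.4, the set in part (ii) has a $2$-basis. Thus spherical PCA, Tyler's estimator, and every other rule that weights or removes points before a single PCA can be worse than the best ordered basis by a factor of $\Omega(\sqrt d)$.
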